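# Arbitrary cost landscapes via anticorrelation in variational quantum search

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing one angle among the layers of an alternating ansatz has been proposed as a way to make variational quantum search trainable. We ask which cost landscapes become possible when the layers share the angle only up to fixed signs. For $n$ qubits and a transverse-field mixer, we prove that every even Lipschitz function with values in $[0,1]$ occurs at depth $2^{n/2}\mathrm{poly}(n)$. The approximation has inverse polynomial accuracy and holds outside an explicit small set of angles. In particular, one fixed circuit achieves the Grover speedup, up to a polynomial factor, for nearly every value of its mixer angle. The signs are essential: $L$ layers arranged in $R$ runs of constant sign have mean success probability at most $18RL/2^n$. We attain this tradeoff, up to polynomial factors, for every depth exponent between those of quantum and classical search.

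## 1. Introduction

A variational quantum algorithm usually starts from random parameters, so its usefulness depends on the behavior of the cost function at a typical point. For many random parameterized quantum circuits (RPQCs), a typical point lies on a barren plateau [1]. One response is to tie parameters together. This leaves a design choice, since two tied angles can move in the same direction or in opposite directions.

Volkoff and Coles studied the first option for unstructured search [2]. Their ansatz extends the circuit of Jiang, Rieffel and Wang [3], which alternates the oracle with a global spin rotation by $2\pi/n$ and succeeds after $O(2^{n/2})$ layers. They gave every rotation the same variable angle $\alpha$. From moments of the derivative of the cost, they inferred a transition to trainability as the depth approaches that of Grover's algorithm.

Here we let each rotation angle be $+\alpha$ or $-\alpha$, and ask which functions of $\alpha$ the cost can be. We first show that without sign changes, the cost concentrates at its maximum until the depth is of order $2^n$, whatever the oracle phases (Section 3). We then construct an echo that performs search on an inverse polynomial window of angles (Section 4).

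Our main result is obtained by joining these windows (Section 5). At depth $2^{n/2}\mathrm{poly}(n)$, the cost can be any prescribed even Lipschitz function, away from the angles $2\pi j/q$ with $q\le n$. The choice $\cos^2\alpha$ gives a landscape whose shape is independent of $n$, and the choice $0$ gives a search circuit that needs no training. We also prove that success at a random angle with depth $2^{(1-\rho)n}$, $0<\rho\le1/2$, takes $2^{\rho n}$ sign changes, up to polynomial factors.

## 2. Background

Let $w=|0\rangle^{\otimes n}$ be the marked state, $P=|w\rangle\langle w|$, and $J_y=\frac12\sum_j\sigma_y^{(j)}$. We work in the symmetric subspace. It has an orthonormal basis $e_0,\dots,e_n$ with $J_ye_m=(m-n/2)e_m$ and

$$w=\sum_{m=0}^n\sqrt{p_m}\,e_m,\qquad p_m=\binom nm p,\qquad p=2^{-n}.$$

As in [2], the input is $\phi_1=(e_0+e_n)/\sqrt2$, and $E$ denotes the expectation over uniform $\alpha\in\mathbf R/2\pi\mathbf Z$.

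**Definition 1** (Signed RPQC). A signed RPQC of depth $L$ is given by signs $s_k\in\{\pm1\}$ and phases $\gamma_k\in\mathbf R$ that do not depend on $\alpha$. Its unitary and cost function are

$$\mathcal R(\alpha)=\overleftarrow{\prod_{k=1,\dots,L}}e^{is_k\alpha J_y}e^{i\gamma_kP},\qquad C(\alpha)=1-|\langle w|\mathcal R(\alpha)|\phi_1\rangle|^2. \tag{1}$$

A *run* is a maximal block of consecutive equal signs. The number of runs is denoted by $R$.

The correlated variational Grover circuit of [2] has $s_k=1$ and $\gamma_k=\pi$ for all $k$.

Write $O_\gamma=e^{i\gamma P}$ and $M_\alpha=e^{i\alpha(J_y+n/2)}$, so that $M_\alpha e_m=e^{im\alpha}e_m$. A *word* is a product of factors $M_\alpha^{\pm1}$ and $O_\gamma$. Its length is the number of mixer factors, and it is *balanced* if their exponents sum to zero. Every word has the cost function of a signed RPQC with the same length and runs: merge adjacent oracle factors, insert $O_0$ where needed, and discard a final oracle factor.

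The flip $\Phi e_m=e_{n-m}$ fixes $w$ and $\phi_1$, and $\Phi M_\alpha\Phi=e^{in\alpha}M_{-\alpha}$. Therefore

$$W(-\alpha)=\Phi W(\alpha)\Phi \tag{2}$$

holds for balanced words, and holds up to a phase for all words. In particular, $C$ is even.

Let $d(x)$ be the distance from $x$ to $2\pi\mathbf Z$. The set of nonresonant angles is

$$\mathcal N_\epsilon=\{\alpha:\ d(k\alpha)\ge\epsilon\ \text{ for }k=1,\dots,n\}. \tag{3}$$

By the union bound, it has probability at least $1-n\epsilon/\pi$.

### 2.1. Circumventing fine tuning in quantum search

Search that starts from the ground state of a transverse field is exponentially sensitive to the field strength [4], and adiabatic search is similarly sensitive to control errors [5]. Periodic driving suppresses some control errors, but not a static detuning [6]. Oscillating local fields are predicted to give a partial speedup without fine tuning [7].

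More is known when the uncertain gate is a selective phase. Such errors can be removed by composite pulses [8] or by a group commutator [9]. The closest recent result is due to Allen et al. [10], following Tang and Wright [11]. They show that an unknown static oracle phase destroys the speedup unless inverse queries are allowed. Their model provides arbitrary perfect gates between queries. In (1), the uncertain gate acts on all $n+1$ levels and is the only gate other than the oracle, so no reflection about the input is supplied. We know of no earlier proof that the Grover exponent survives in this setting.

Several ideas below are borrowed. The commutator echo is Tulsi's [9], and the synthesis of parameter-dependent rotations by Fourier series comes from ensemble control [12]. We also use the complex-time method of adiabatic theory [13], Golay's recursion for complementary sequences [14], and fixed-point amplification [15]. Prescribing the response of a single qubit is the subject of quantum signal processing [16]. A product tradeoff of the same form as ours, for queries and basis-changing layers, was proved by Shi [17].

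## 3. Cost concentration in signed circuits

### 3.1. Few sign changes

Every signed RPQC satisfies

$$E(1-C)\le\frac{18RL}{2^n}. \tag{4}$$

To prove this, let $W$ be a single run of $\ell$ layers. It is a polynomial in $z=e^{i\alpha}$ or in $z=e^{-i\alpha}$, so its mean is its value at $z=0$. There each mixer becomes $|e_0\rangle\langle e_0|$, which gives

$$E\langle e_0|W|e_0\rangle=\prod_{k=1}^{\ell}\bigl(1+(e^{i\gamma_k}-1)p\bigr).$$

Each factor has modulus at most 1 and is within $2p$ of 1. Hence

$$E\|We_0-e_0\|^2=2-2\,\mathrm{Re}\,E\langle e_0|W|e_0\rangle\le4\ell p.$$

For a product of runs of lengths $\ell_1,\dots,\ell_R$, telescoping gives $\|W_R\cdots W_1e_0-e_0\|\le\sum_i\|W_ie_0-e_0\|$. The root mean square of this sum is at most $2\sum_i\sqrt{\ell_ip}\le2\sqrt{RLp}$. Thus $|\langle w|\mathcal R|e_0\rangle|$ has root mean square at most $\sqrt p+2\sqrt{RLp}\le3\sqrt{RLp}$. By (2) the same holds for $e_n$, and (4) follows.

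For the perfectly correlated circuit, $R=1$. At depth $O(2^{n/2})$ its cost is therefore below $1/2$ on only an $O(2^{-n/2})$ fraction of the angles. The large derivative moments found in [2] do not imply a wide basin.

### 3.2. Resonant angles and polynomial overhead

Two further obstructions hold for every choice of signs. The first is

$$1-C(\alpha)\le\frac2{n+1}\qquad\text{if }q\alpha\in2\pi\mathbf Z\text{ for some }1\le q\le n-1. \tag{5}$$

At such an angle, the vectors $\sum_{m\equiv r\ (\mathrm{mod}\ q)}\sqrt{p_m}\,e_m$ span a subspace that contains $w$ and is invariant under every word. The projections of $e_0$ and $e_n$ onto it have squared norm at most $p/(p+p_q)\le1/(n+1)$. This proves (5).

The second is

$$E(C)\le\tfrac12\quad\Longrightarrow\quad L=\Omega(n^{1/4}2^{n/2}). \tag{6}$$

Put $\ell=\lfloor\sqrt n/8\rfloor$. With probability at least $3/4$, we have $d(k\alpha)\ge4/\sqrt n$ for $k=1,\dots,\ell$. Fix such an $\alpha$. Since

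$$|\langle w|M_x|w\rangle|=|\cos(x/2)|^n\le e^{-nd(x)^2/8},$$

the Gram matrix of $\ell$ consecutive vectors $M_\alpha^jw$ has off-diagonal absolute row sums at most $2\sum_{r\ge1}e^{-2r^2}<1/2$. The projection of $e_0$ onto their span consequently has squared norm at most $2\ell p$.

A block of at most $\ell$ layers is a power of $M_\alpha$ times a unitary that is the identity on the complement of such a span. It moves $e_0$ by at most $2\sqrt{2\ell p}$. Hence

$$|\langle w|\mathcal R|e_0\rangle|\le\sqrt p+2\lceil L/\ell\rceil\sqrt{2\ell p},$$

and likewise for $e_n$. If $E(C)\le1/2$, one of these angles has success probability at least $1/4$, which gives (6).

## 4. Echoed search on a window of angles

Fix a constant $\rho\in(0,1/2]$ and an inverse polynomial $\delta\le n^{-2}$, and take $n$ sufficiently large. A quantity is *negligible* if it is $2^{-\Omega(n)}$. A word is *cheap* if it has length at most $2^{(1-\rho)n}\mathrm{poly}(n)$ and at most $2^{\rho n}\mathrm{poly}(n)$ runs. All bounds below are uniform in the angles and in the choice of window.

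**Definition 2** (Available generator). Let $Y(\alpha)$ be anti-Hermitian, with polynomially bounded norm on a set $S$ of angles. It is available on $S$ if, for every constant $c$ and every polynomially bounded real $t$, some cheap balanced word $W$ satisfies

$$\|W(\alpha)-e^{tY(\alpha)}\|\le n^{-c}\qquad\text{for all }\alpha\in S.$$

The polynomials in the size of $W$ may depend on $c$ and on the bound for $t$.

Availability is preserved by negligible changes of $Y$ and by conjugation with $O_\gamma$. By the Lie–Trotter formula, it is preserved by real linear combinations with polynomially many, polynomially bounded coefficients. If $k\neq0$ is a polynomially bounded integer, then $Y(k\alpha)$ is available on $\{\alpha:k\alpha\in S\}$. We nest these operations only a bounded number of times.

For $x\in\mathrm{span}(e_0,e_n)$, write

$$X[x]=|x\rangle\langle w|-|w\rangle\langle x|.$$

Conjugation with $O_\gamma$ sends $X[x]$ to $X[e^{-i\gamma}x]$, up to a negligible error. Complex coefficients are therefore allowed inside the bracket.

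### 4.1. A resonant layer and a slow pulse

Fix $\beta\in[\delta,2\pi/(n+1)]$. Define $\gamma\in(0,2\pi)$, a layer $U_\alpha$, and a unit vector $u$ by

$$\cot\frac\gamma2=-\sum_{m=1}^np_m\cot\frac{m\beta}2,\qquad U_\alpha=M_\alpha O_\gamma,\qquad u=\nu\sum_{m=1}^n\frac{e^{i\gamma}-1}{e^{-im\beta}-1}\sqrt{p_m}\,e_m. \tag{7}$$

Here $\nu>0$ is the normalization, and we set $\mu=\nu(e^{i\gamma}-1)$. Appendix A shows that

$$\langle w|u\rangle=\nu+O(p),\qquad\|(U_\beta-1)u\|=O(\sqrt p),\qquad\nu=\Omega(\delta),\qquad|\mu|=\Omega(\delta^2). \tag{8}$$

It also shows that $U_\beta$ has two eigenphases of size $O(\sqrt p)$, and that every other pair of adjacent eigenphases $\omega,\omega'$ obeys

$$d(\omega-\omega')\ge g:=c_0\delta^3, \tag{9}$$

with an absolute constant $c_0>0$.

Set

$$T=\lceil\delta^{-8}\rceil,\qquad K=nT,\qquad h=\frac{\delta^3}{nK},\qquad I=[\beta-h,\beta+h].$$

For $\alpha\in I$ we have $\|U_\alpha-U_\beta\|\le nh\ll g$. Thus $U_\alpha$ has two eigenphases of size $O(nh)$. Its other eigenphases are at least $g/2$ from these and from each other. Let $\mathcal E$ be the spectral subspace of the two small eigenphases.

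The small eigenphases are generally far larger than the search rate $|\mu|\sqrt p$, so we cancel them with an echo. An echo also cancels the detuning of $e_1,e_2,\dots$, which couple to $w$ more strongly than $e_0$ does. We therefore need a refocusing pulse that causes essentially no transitions to these levels. We use

$$Z=\overleftarrow{\prod_{t=-K,\dots,K}}M_\alpha O_{\gamma+\chi(t)},\qquad\chi(t)=\frac{\Lambda}{\sqrt\pi\,T}e^{-t^2/T^2},\qquad\Lambda=\frac\pi{\nu^2}. \tag{10}$$

Appendix B proves the following for every $\alpha\in I$. There is a unitary $\tilde Z$ that preserves $\mathcal E$ and each eigenline of $U_\alpha$ in $\mathcal E^\perp$, such that

$$\|Z-\tilde Z\|\le e^{-\Omega(n^2)}. \tag{11}$$

Moreover, $\mathcal E$ has an orthonormal basis $e,v$ in which $\tilde Z$ is a phase times $\mathrm{diag}(1,\zeta)$, and

$$\begin{aligned}\zeta&=-1+O(\delta),&\|e-e_0\|&=O(K\sqrt p),\\ \langle e|U_\alpha|v\rangle&=\mu\sqrt p\,(1+O(\delta)),&\|v-u\|&=O(1/K).\end{aligned} \tag{12}$$

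By (11), replacing every $Z$ by $\tilde Z$ changes a cheap word negligibly. We make this replacement in the next two subsections, and take matrix entries in the basis $e,v$.

### 4.2. Long runs

To save sign changes, we build up transition amplitude within a single run. Let $j=\lfloor(1-2\rho)n\rfloor$, and define

$$A_0=B_0=U_\alpha,\qquad A_{i+1}=A_iB_i,\qquad B_{i+1}=A_iZB_i.$$

The words $A_j$ and $B_j$ are single runs of length $O(2^jK)$.

Put $q_i=|(A_i)_{12}|^2+|(B_i)_{12}|^2$. With $x=(A_i)_{11}(B_i)_{12}$ and $y=(A_i)_{12}(B_i)_{22}$, we have

$$q_{i+1}=|x+y|^2+|x+\zeta y|^2=(2+O(\delta))(|x|^2+|y|^2).$$

Unitarity gives $|x|^2+|y|^2=q_i-2|(A_i)_{12}(B_i)_{12}|^2$. Hence $q_{i+1}=2q_i(1+O(\delta+q_i))$. The number $\sigma=|\mu|\sqrt{2^jp}$ is negligible, so induction from (12) yields

$$q_j=2\sigma^2(1+O(n\delta)). \tag{13}$$

### 4.3. The echo

For $A\in\{A_j,B_j\}$, consider the balanced word $W_A=A^{-1}Z^{-1}AZ$. It is the identity on $\mathcal E^\perp$, where its factors are simultaneously diagonal. On $\mathcal E$,

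$$W_A=1+A^{-1}\begin{pmatrix}0&(\zeta-1)A_{12}\\(\bar\zeta-1)A_{21}&0\end{pmatrix}=1+\begin{pmatrix}0&\kappa\\-\bar\kappa&0\end{pmatrix}+O(\sigma^2),$$

where $\kappa=(\zeta-1)\overline{A_{11}}A_{12}=O(\sigma)$.

Since $\sigma=\Omega(\delta^22^{-\rho n})$, the word $W_A^{\lfloor t/\sigma\rfloor}$ is cheap for polynomially bounded $t$. The $O(\sigma^2)$ errors and the rounding contribute $O((1+|t|)\sigma)$ in total, which is negligible. Replacing $e$ by $e_0$ is also a negligible change. Therefore

$$Y=\frac1\sigma\bigl(\kappa|e_0\rangle\langle v|-\bar\kappa|v\rangle\langle e_0|\bigr)$$

is available on $I$.

The oracle lets us replace $v$ by the marked state. Up to a negligible error,

$$Y-O_\pi YO_\pi=X\bigl[2\sigma^{-1}\kappa\langle v|w\rangle e_0\bigr].$$

After multiplication by a constant, this shows that $X[fe_0]$ is available on $I$, where

$$f(\alpha)=-\frac{|\mu|\,\kappa\,\langle v|w\rangle}{2\mu\nu\sigma}.$$

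Extend $f$ evenly to $-I$. By (2), the same words realize $X[fe_n]$ on $-I$. Adding the generator obtained by the substitution $\alpha\mapsto-\alpha$ gives $X[f(e_0+e_n)]$ on both intervals.

Write $f_A,f_B$ for the functions arising from $A_j,B_j$. We have proved that $X[f_A\phi_1]$ and $X[f_B\phi_1]$ are available on $I\cup-I$. By (8) and (12), $\langle v|w\rangle=\nu(1+O(\delta))$. Together with (12) and (13), this gives

$$|f_A|^2+|f_B|^2=2+O(n\delta),\qquad\text{and}\qquad f_A=1+O(\delta)\ \text{ if }\rho=\tfrac12. \tag{14}$$

## 5. Cost landscapes of signed variational search

### 5.1. Selecting the angle

We have no control over the words of Section 4 outside their window. The following rule switches them off there.

Let $b$ be a real, even, $2\pi$-periodic function with $|b|\le1$ and polynomial Lipschitz constant. Assume that $b(x)=0$ unless $\delta/2\le d(x)\le20/n$. Let $k\ne0$ be a polynomially bounded integer such that $b(k\alpha)=0$ for $\alpha\notin S$. Appendix C proves that

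$$X[f\phi_1]\text{ available on }S\quad\Longrightarrow\quad X[b(k\alpha)f(\alpha)\phi_1]\text{ available on the whole circle}, \tag{15}$$

where the second generator is zero outside $S$.

Three applications of (15) isolate any nonresonant angle, up to sign. Let $\alpha_0\in\mathcal N_\delta\cap[0,\pi]$. By Dirichlet's approximation theorem, there is an integer $k$ with $1\le|k|\le n$ and

$$k\alpha_0\equiv\beta\in[\delta,2\pi/(n+1)]\pmod{2\pi}.$$

The points $\alpha_0+l\beta$ advance in steps of $\beta$. Hence some integer $0\le l\le7/\delta$ has $\alpha_0+l\beta\equiv\beta'\in[\beta,2\beta)$. Put $k'=1+lk$, so that $k'\alpha_0\equiv\beta'$. Set $\tau=\pi/\lceil\pi/(h\delta^2)\rceil$, which ensures $(|k|+|k'|)\tau\le h/2$.

Define

$$b_1(x)=\max\Bigl\{0,\,1-\frac{|d(x)-\beta|}{|k|\tau}\Bigr\}.$$

Let $b_2(x)$ equal 1 when $|d(x)-\beta'|\le h/2$, vanish when $|d(x)-\beta'|\ge h$, and interpolate linearly. Define $b_3$ in the same way around $\beta+\beta'$. We claim that

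$$b_1(k\alpha)\,b_2(k'\alpha)\,b_3((k+k')\alpha)=\Delta_{\alpha_0}(\alpha):=\max\Bigl\{0,\,1-\frac{|d(\alpha)-\alpha_0|}{\tau}\Bigr\}. \tag{16}$$

If $\pm\alpha\equiv\alpha_0+y$ with $|y|<\tau$, both sides equal $1-|y|/\tau$. It remains to show that the left side vanishes elsewhere.

Suppose it is nonzero. Then $k\alpha\equiv s(\beta+x)$ and $k'\alpha\equiv s'(\beta'+x')$ for signs $s,s'$, with $|x|<|k|\tau$ and $|x'|<h$. If the signs differed, we would have

$$d((k+k')\alpha)\le\beta'-\beta+2h<\beta+\beta'-h,$$

and the third factor would vanish. So $s=s'$. Since $k'-lk=1$, it follows that $s\alpha\equiv\alpha_0+y$ with $y=x'-lx$. Multiplying by $k$ gives $ky\equiv x$. Both numbers have modulus less than 1, so $ky=x$ and $|y|<\tau$. This proves (16).

Now take the generators of Section 4.3 for this $\beta$ and substitute $k\alpha$ for $\alpha$. Apply (15) with $b_1$, then with $b_2$, then with $b_3$. We conclude that

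$$X[\Delta_{\alpha_0}(\alpha)f_A(k\alpha)\phi_1]\quad\text{and}\quad X[\Delta_{\alpha_0}(\alpha)f_B(k\alpha)\phi_1] \tag{17}$$

are available on the whole circle.

We use (17) at all grid points $\alpha_i=i\tau$ in $\mathcal N_\delta\cap[0,\pi]$, and abbreviate the resulting functions of $\alpha$ by $\Delta_i$, $f_{A,i}$ and $f_{B,i}$. If $\alpha\in\mathcal N_{2\delta}$, the two grid points surrounding $d(\alpha)$ belong to $\mathcal N_\delta$. On $\mathcal N_{2\delta}$ we therefore have $\sum_i\Delta_i=1$, with at most two nonzero terms.

### 5.2. Prescribed landscapes at Grover depth

We can now prove the main result.

*Fix $a\ge2$ and put $\epsilon=n^{-a}$. For sufficiently large $n$, let $F$ be any even, $2\pi$-periodic function with values in $[0,1]$ and Lipschitz constant at most $n^a$. Then there is a signed RPQC with*

$$L\le2^{n/2}\mathrm{poly}(n),\qquad|C(\alpha)-F(\alpha)|\le\epsilon\quad\text{for every }\alpha\in\mathcal N_\epsilon. \tag{18}$$

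*The polynomial depends only on $a$.*

Take $\rho=1/2$ and $\delta=\epsilon/n$, and put $t_i=\arccos\sqrt{F(\alpha_i)}$. By (17), the generator $X[\Gamma\phi_1]$ is available on the whole circle for

$$\Gamma=\sum_it_i\Delta_if_{A,i}.$$

Choose a cheap word within $\delta$ of $e^{X[\Gamma\phi_1]}$. Since $\langle w|\phi_1\rangle$ is negligible, its cost is $\cos^2|\Gamma|+O(\delta)$.

For $\alpha\in\mathcal N_\epsilon$, equation (14) gives $\Gamma=t+O(\delta)$, where $t=\sum_it_i\Delta_i$ lies between two neighboring values $t_i,t_{i+1}$. The function $\cos^2$ is monotone on $[0,\pi/2]$, so $\cos^2t$ lies between $F(\alpha_i)$ and $F(\alpha_{i+1})$. Hence $|C-F|=O(\delta+n^a\tau)\le\epsilon$, which proves (18).

Each kind of restriction in (18) is necessary. The cost is even by (2), rational angles of denominator below $n$ must be excluded by (5), and the polynomial cannot be replaced by a constant by (6).

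For $F=\cos^2\alpha$, the difference quotient of $C$ with step $\sqrt\epsilon$ equals $-\sin2\alpha+O(\sqrt\epsilon)$ with probability $1-O(n\epsilon)$. A random initialization thus sees a slope of order one, which polynomially many circuit executions can resolve. We make no claim about the exact derivative of $C$.

For $F=0$, the circuit succeeds with probability at least $1-\epsilon$ at every angle in $\mathcal N_\epsilon$. It also works on the product input $e_0$. Indeed, the unit vector $\sqrt2e_0-\phi_1$ is orthogonal to $\phi_1$, so it reaches $w$ with amplitude at most $\sqrt C$. The success probability from $e_0$ is therefore at least $1/2-\sqrt\epsilon$. Products of $\sigma_y$ operators commute with the mixer, fix $e_0$ up to a sign, and carry $w$ to any basis state up to a phase. The same signs and phases thus find an arbitrary marked string with this probability.

### 5.3. Tradeoff between depth and sign changes

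The bound (4) is tight up to polynomial factors, in the following sense.

*Fix $\rho\in(0,1/2]$ and $a\ge1$. For sufficiently large $n$, there is a signed RPQC with*

$$L\le2^{(1-\rho)n}\mathrm{poly}(n),\qquad R\le2^{\rho n}\mathrm{poly}(n),\qquad E(C)\le n^{-a}. \tag{19}$$

Take $\delta=n^{-a-2}$, and let

$$\Gamma=\sum_i\Delta_i\,(\xi_if_{A,i}+\xi_i'f_{B,i}),$$

where the $\xi_i,\xi_i'$ are independent and uniform on the unit circle. Fix $\alpha\in\mathcal N_{2\delta}$. By (14), $|\Gamma(\alpha)|\le3$, and one of the random phases has a coefficient of modulus at least $1/3$. Conditioning on the other phases shows that $|\Gamma(\alpha)|<\delta$ has probability $O(\delta)$. By Fubini's theorem and (3), we can fix the phases so that $\delta\le|\Gamma|\le3$ outside a set of angles of probability $O(n\delta)$.

Let $\phi$ be the normalization of $(1-P)\phi_1$, which differs negligibly from $\phi_1$. Define

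$$W=\exp\tfrac14\bigl(\Gamma|\phi\rangle\langle w|-\bar\Gamma|w\rangle\langle\phi|\bigr).$$

By (17), cheap words approximate $W$ to any inverse polynomial accuracy. The unitary $W$ preserves $\mathrm{span}(\phi,w)$, and $|\langle w|W|\phi\rangle|\ge\delta/8$ on the good set.

We use fixed-point amplification [15] in the following form. For $\lambda,\eta\in(0,1)$, there are $O(\lambda^{-1}\log(2/\eta))$ pairs of angles $x_r,y_r$, depending only on $\lambda$ and $\eta$, such that

$$\prod_r\Bigl(We^{ix_r|\phi\rangle\langle\phi|}W^{-1}O_{y_r}\Bigr)W\phi$$

has squared overlap at least $1-\eta$ with $w$ whenever $|\langle w|W|\phi\rangle|\ge\lambda$.

On $\mathrm{span}(\phi,w)$ we have $e^{ix|\phi\rangle\langle\phi|}=e^{ix}O_{-x}$, so the sequence needs only $W^{\pm1}$ and oracle phases. Take $\lambda=\delta/8$ and $\eta=\delta$, and replace $W$ by a sufficiently accurate cheap word. The resulting word is cheap and has cost $O(\delta)$ on the good set. Thus $E(C)=O(n\delta)$, which proves (19).

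## 6. Conclusions

For variational search with one mixer parameter, the sign of the correlation between layers decides what can be done near Grover depth. With equal signs, the cost is close to its maximum at all but an exponentially small fraction of angles. With suitable opposite signs, it can follow any even Lipschitz function on the nonresonant set. At intermediate depths, success at a typical angle is governed by the relation $RL\approx2^n$.

The construction tolerates an unknown mixer angle, but it assumes that the angle is static, that its reversal is exact, and that the oracle phases are as specified. Its polynomial overhead is large, and we have not optimized it. It remains open whether the factor $n^{1/4}$ in (6) can be attained, and whether (18) holds when the oracle phases are restricted to $0$ and $\pi$.

## Appendix A. Proof of (8) and (9)

The points $0,\beta,\dots,n\beta$ are at least $\beta$ apart on the circle. Hence (7) gives $|\cot(\gamma/2)|\le\cot(\beta/2)$, so $|e^{i\gamma}-1|=\Omega(\beta)$. It also gives $\|u/\nu\|=O(1/\beta)$. These are the required bounds on $\nu$ and $\mu$.

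The identity $(e^{ix}-1)^{-1}=-\frac12-\frac i2\cot\frac x2$ and the definition of $\gamma$ yield

$$\langle w|u\rangle=\nu\bigl(1+(e^{i\gamma}-1)p/2\bigr).$$

In particular, $\nu\le1+O(p)$. Therefore $U_\beta u=M_\beta(u+\mu w)+O(p)$. Comparing components gives $M_\beta(u+\mu w)=u+\mu\sqrt p\,e_0$, which completes (8).

Next, define

$$\Sigma(\omega)=\sum_{m=0}^np_m\cot\frac{\omega-m\beta}2.$$

If $\Sigma(\omega)=\cot(\gamma/2)$, the same identity shows that the vector with components $\sqrt{p_m}/(e^{i(\omega-m\beta)}-1)$ is an eigenvector of $U_\beta$ with eigenvalue $e^{i\omega}$. The function $\Sigma$ decreases from $+\infty$ to $-\infty$ between consecutive poles. Each of the $n+1$ gaps thus contains exactly one eigenphase, and these exhaust the spectrum.

The vectors $e_0,u$ are orthonormal, and $U_\beta-1$ has norm $O(\sqrt p)$ on their span. By the min–max principle, two eigenphases have size $O(\sqrt p)$. They must be the two adjacent to the pole at 0.

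Now fix a pole $j\beta$ with $1\le j\le n$. Suppose that its adjacent eigenphases are $j\beta-x$ and $j\beta+y$, with $x+y<c_0\beta^3$. Let $\Sigma_j$ denote $\Sigma$ without its $j$th term, and put

$$D_j=\Sigma_j(j\beta)-\cot(\gamma/2)=\Sigma_j(j\beta)-\Sigma_0(0).$$

Within $\beta/2$ of the pole, $|\Sigma_j'|=O(\beta^{-2})$. The two eigenvalue equations therefore give

$$D_j-p_j\cot(x/2)=O(c_0\beta),\qquad D_j+p_j\cot(y/2)=O(c_0\beta).$$

Both cotangents are positive, so

$$D_j=O(c_0\beta),\qquad p_j=O(c_0^2\beta^4). \tag{A.1}$$

We estimate $D_j$ directly to obtain a contradiction. If $j\le n/2$, set aside the indices $m\le j$. If $j>n/2$, set aside $m=0$ and $m\ge j$. In either case these indices have $p_m\le p_j$. They contribute $O(np_j/\beta)=O(c_0^2\beta^2)$ to $D_j$, and their total weight is less than $1/2$.

Each remaining index contributes $p_m$ times

$$\cot\frac{(j-m)\beta}2+\cot\frac{m\beta}2.$$

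Recall that $\cot'\le-1$ on $(0,\pi)$. In the first case $m>j$, and the displayed quantity is at most $-j\beta/2\le-\beta/2$. In the second case $0<m<j$. Writing $\cot(m\beta/2)=-\cot(\pi-m\beta/2)$ then shows that it is at least $\pi-j\beta/2\ge\beta/2$.

In both cases $|D_j|\ge\beta/4-O(c_0^2\beta^2)$. For a sufficiently small absolute constant $c_0$, this contradicts (A.1). Since $\beta\ge\delta$, (9) follows.

## Appendix B. Proof of (11) and (12)

Write $U=U_\alpha$ and $P_t=U^{-t}PU^t$. By (8), $1\le\Lambda=O(\delta^{-2})$. For complex $s$, define

$$S(s)=\overleftarrow{\prod_{t\in\mathbf Z}}\exp\bigl(i\chi(t-s)P_t\bigr).$$

The product converges locally uniformly, so $S$ is entire. Each factor of (10) equals $U^{t+1}e^{i\chi(t)P_t}U^{-t}$, and $\sum_{|t|>K}\chi(t)\le\Lambda e^{-n^2}$. Hence

$$\|Z-U^{K+1}S(0)U^K\|\le\Lambda e^{-n^2}. \tag{B.1}$$

Reindexing the product gives $S(s+1)=U^{-1}S(s)U$. For $|\mathrm{Im}\,s|\le T$, we have $\sum_t|\chi'(t-s)|=O(\Lambda/T)$. Since $\chi$ is real on the real axis, it follows that

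$$\|S(s)\|\le\exp\sum_t|\mathrm{Im}\,\chi(t-s)|=O(1)\qquad\text{for }|\mathrm{Im}\,s|\le T/\Lambda.$$

Let $y(s)$ be a matrix element of $S(s)$ between two unit eigenvectors of $U$ whose eigenphases are at least $g/2$ apart. Then $y(s+1)=e^{i\omega}y(s)$ with $g/2\le|\omega|\le\pi$. The function $e^{-i\omega s}y(s)$ is entire and periodic, so

$$y(0)=\sum_{r\in\mathbf Z}\int_0^1y(s)e^{-i(\omega+2\pi r)s}\,ds.$$

Move the $r$th contour to $\mathrm{Im}\,s=-\mathrm{sgn}(\omega+2\pi r)\,T/\Lambda$. The vertical sides cancel by periodicity. The $r$th term is then $O(e^{-|\omega+2\pi r|T/\Lambda})$, and

$$|y(0)|=O(e^{-gT/(2\Lambda)})=O(e^{-n^2}),$$

because $gT/\Lambda=\Omega(\delta^{-3})$.

With (B.1), this shows that $Z$ is within $e^{-\Omega(n^2)}$ of its block diagonal part, where the blocks are $\mathcal E$ and the other eigenlines of $U$. Let $\tilde Z$ be the unitary factor in the polar decomposition of that part. It has the same block structure and satisfies (11).

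We next compute the action of $Z$ on $u$, starting with $\alpha=\beta$. Let $\Pi$ be the projector onto $\mathcal E$. By (8) and (9), $\Pi$ differs negligibly from the projector onto $\mathrm{span}(e_0,u)$. Omitting negligible errors, we thus have $Uu=u$ and $\Pi Pu=\nu^2u$. Define

$$x=(1-U)^{-1}(1-\Pi)UPu,$$

with the inverse taken on $\mathcal E^\perp$. Then $\|x\|=O(1/g)$ and $U(x+Pu)=x+\nu^2u$. For $\chi=\chi(t)$, expansion to first order gives

$$Ue^{i\chi P}(u+i\chi x)=e^{i\nu^2\chi}(u+i\chi x)+O(\chi^2/g).$$

Apply this relation for $t=-K,\dots,K$. The displayed errors sum to $O(\Lambda^2/(gT))$. Changing $\chi(t)x$ to $\chi(t+1)x$ between steps, and removing it at the endpoints, costs $O(\Lambda/(gT))$ in total. The accumulated phase is $\nu^2\sum_t\chi(t)=\pi+O(1/T)$. Therefore

$$\|Zu+u\|=O\bigl(\Lambda^2/(gT)\bigr)=O(\delta).$$

This extends to all $\alpha\in I$, since $\|Z(\alpha)-Z(\beta)\|\le(2K+1)nh=O(\delta^3)$. Each layer moves $e_0$ by at most $2\sqrt p$, so we also have $\|Ze_0-e_0\|=O(K\sqrt p)$.

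For $\alpha\in I$, the bounds $\|(U-1)e_0\|\le2\sqrt p$ and $\|(U-1)u\|=O(nh)$, together with the spectral gap, give

$$\|(1-\Pi)e_0\|=O(\sqrt p/g),\qquad\|(1-\Pi)u\|=O(nh/g)=O(1/K).$$

Since $\tilde Z$ commutes with $\Pi$, its eigenvalues on $\mathcal E$ are $1+O(K\sqrt p)$ and $-1+O(\delta)$. Let $e,v$ be the corresponding unit eigenvectors, with $\langle e_0|e\rangle>0$ and $\langle u|v\rangle>0$. They depend continuously on $\alpha$.

The two eigenvalues are a constant distance apart, so $\langle v|e_0\rangle=O(K\sqrt p)$. This gives $\|e-e_0\|=O(K\sqrt p)$. Because $u\perp e_0$, the component of $u$ along $e$ is negligible, and $\|v-u\|=O(1/K)$.

Finally, $\|(U-1)v\|=O(nh)$, and the identity $\langle e_0|(U-1)=(e^{i\gamma}-1)\sqrt p\,\langle w|$ is exact. Hence

$$\langle e|U|v\rangle=\langle e|(U-1)|v\rangle=(e^{i\gamma}-1)\sqrt p\,\langle w|v\rangle+O(Knh\sqrt p)=\sqrt p\,\bigl(\mu+O(\delta^3)\bigr).$$

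As $|\mu|=\Omega(\delta^2)$, this completes (12).

## Appendix C. Proof of (15)

We first construct a phase gate that depends on $\alpha$ in a prescribed way. Up to a phase,

$$M_\alpha w=\cos\vartheta\,w+\sin\vartheta\,w^\perp,\qquad\cos\vartheta=\cos^n(d(\alpha)/2),$$

where $\vartheta\in[0,\pi/2]$ and $w^\perp$ is a unit vector orthogonal to $w$. Put $P^\perp=|w^\perp\rangle\langle w^\perp|$. For $r\in\mathbf Z$, let $Q_r$ be the projector onto $\cos(r\vartheta)w+\sin(r\vartheta)w^\perp$.

Then $Q_0=P$ and $Q_1=M_\alpha PM_\alpha^{-1}$. The word $D=M_\alpha O_\pi M_\alpha^{-1}O_\pi$ rotates the plane of $w,w^\perp$ by $2\vartheta$, so $Q_{r+2}=DQ_rD^{-1}$. Every $e^{itQ_r}$ is therefore exactly a balanced word of length $O(|r|+1)$. For polynomially bounded $r$, the generator

$$i(Q_r+Q_{-r}-2Q_0)=i(\cos2r\vartheta-1)(P-P^\perp) \tag{C.1}$$

is thus available on the whole circle.

Put $\theta=\arcsin(b(\alpha)/2)$. The angle $\vartheta$ is a strictly increasing function of $d(\alpha)$, with derivative $\Omega(n\delta)$ on $[\delta/2,20/n]$. Hence $\theta$ is a function of $\vartheta$ with polynomial Lipschitz constant, and it vanishes at $\vartheta=0$.

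Extend this function evenly with period $\pi$. Its Fejér means $\sum_rc_r\cos2r\vartheta$ have bounded coefficients, and reach any inverse polynomial uniform accuracy at polynomial degree. Because $\theta(0)=0$, the sums $\sum_rc_r(\cos2r\vartheta-1)$ do the same. By (C.1), the generator $i\theta(P-P^\perp)$ is available on the whole circle.

Substitute $k\alpha$ for $\alpha$, and let $G=\exp(i\theta(P-P^\perp))$. Then $Gw=e^{i\theta}w$, and $G=1$ outside $S$. Wherever $\theta\ne0$, the overlap $|\langle w^\perp|\phi_1\rangle|\le2\sqrt{2p}/\sin\vartheta$ is negligible. So $G$ fixes $\phi_1$ up to a negligible error.

Let $Y=X[f\phi_1]$, and let $N$ be a large polynomial in $n$. Choose a cheap balanced word $W$ within $N^{-2}$ of $e^{tY/N}$ on $S$. Choose a cheap balanced word $G'$ within $N^{-2}$ of $G$ everywhere. Consider

$$\bigl(WG'W^{-1}G'^{-1}\bigr)^N.$$

On $S$, the Lie–Trotter estimate places this word within $O((1+t^2\|Y\|^2)/N)$ of $\exp(t(Y-GYG^{-1}))$. Up to a negligible error,

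$$Y-GYG^{-1}=X[(1-e^{-i\theta})f\phi_1].$$

Outside $S$ we have $\|G'-1\|\le N^{-2}$. The word is then within $2/N$ of the identity, whatever the unitary $W$ does there.

Thus $X[(1-e^{-i\theta})f\phi_1]$, extended by zero, is available on the whole circle. The same holds with $\theta$ replaced by $-\theta$. The difference of these two generators is

$$X[2i\sin\theta\,f\phi_1]=X[i\,b(k\alpha)f\phi_1].$$

Conjugation with $O_{\pi/2}$ removes the factor $i$, and (15) follows.
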